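# EXACT LOGARITHMIC REGRET IN MAXIMIN LEARNING WITH INTERMITTENT OPPONENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner plays an unknown $m\times n$ zero-sum game for $T$ rounds against an adaptive opponent. It sees every reward, sees the opponent's action with unknown probability $q$, and is compared with the pure maximin value. The best known policy has worst-case regret $O(\sqrt{mT\log(mnT)})$ and two gap-dependent logarithmic bounds. We give a policy with the same inputs that keeps all three bounds. In addition, its regret is at most $(\kappa(A,q)+o(1))\log T$ for every matrix $A$ with entries in $(-1,1)$ and every $q>0$. The coefficient $\kappa$ is explicit. It charges each row once, whereas the earlier revealed-action bound charges each entry. At a strict saddle it does not involve the opponent's gap. On every such matrix with a pure saddle, ties allowed, no policy satisfying the earlier bounds has a smaller coefficient. On the others, $\kappa$ is optimal up to a factor independent of $q$. Finally, a nonzero coefficient always has order $1$, $q^{-1/2}$, or $q^{-1}$ as $q\to0$.

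## 1 INTRODUCTION

A player who does not know the payoffs of a repeated game must buy information by playing, and the opponent influences the price. The opponent can make a poor action look harmless, delay the rounds that would expose it, or change behavior halfway through a test. What is the least that learning must cost? In stochastic bandits the answer is an exact multiple of $\log T$ (Lai & Robbins, 1985; Graves & Lai, 1997). Shimkin & Shwartz (1996) found such a coefficient for fully observed games from a known finite family, under assumptions that include unique optimal strategies.

For an arbitrary unknown matrix, existing results describe the order of regret. With observed actions, regret against the Nash value is of order $\sqrt T$ up to logarithms (O'Donoghue et al., 2021), and $O(\log^2T)$ on each fixed matrix (Zhang, 2026). Ito et al. (2026) use the *pure maximin value*, the largest row minimum, as the benchmark. They obtain logarithmic regret from rewards alone at a strict pure saddle, and on every matrix when the opponent's actions are observed.

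The closest work is Anonymous (2026), where each opponent action is revealed with unknown probability $q$. Its main theorem combines both logarithmic bounds with a worst-case bound in one policy. That paper shows that the resulting factor $1/q$ is necessary on one family of matrices, and improves it to $q^{-1/2}$ on a family of $2\times2$ matrices. It also shows that its gap parameters do not determine the difficulty of a game, and it leaves larger matrices open. Which quantity does determine the difficulty, and can one policy attain it?

We identify a coefficient $\kappa(A,q)$ and attain it with a policy given only $m,n,T$. The policy also satisfies all three earlier bounds at every horizon. We prove that any policy satisfying those bounds incurs at least this coefficient on each matrix with a pure saddle. The leading constant is therefore exact. To our knowledge this is new even for $q=1$.

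The main obstacle is that the opponent can raise the price of testing one row after the learner has finished testing another. We describe how to test the rows in step with each other when the opponent's mixed action is known in advance. The actual play then tracks this ideal play through the response-based approachability method of Bernstein & Shimkin (2015). Our tests use growth-optimal bets (Grünwald et al., 2024). The price of a bet is charged only on revealed rounds, which extends the use of column frequencies in Anonymous (2026). Rarely sampled entries are treated optimistically, as in Brafman & Tennenholtz (2002) and Zhang (2026). Switching to a robust policy when a consistency check fails follows Lattimore & Szepesvári (2017).

We first define the coefficient and state the guarantees. We then construct and analyze the policy. Finally, we use the formula to classify how regret can depend on $q$.

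## 2 Model and optimal guarantee

Let $[k]=\{1,\dots,k\}$ and let $\mathcal S_k$ be the probability simplex on $[k]$. For $y\in\mathcal S_n$ and $E\subseteq[n]$, write $y(E)$ for the mass of $E$ and $y(\cdot\mid E)$ for the conditional distribution. Logarithms are natural.

The unknown matrix $A\in[-1,1]^{m\times n}$, with $m,n\ge2$, has rows $A_i$ and pure maximin value $v=\max_i\min_jA_{ij}$. A row attaining $v$ is *maximin*. In round $t$ the learner selects $p_t\in\mathcal S_m$. The opponent selects $J_t$ knowing $p_t$ and the complete history $\mathcal F_{t-1}$. The learner then draws $I_t\sim p_t$ and receives $r_t\in[-1,1]$, with $\mathbb E[r_t\mid\mathcal F_{t-1},I_t,J_t]=A_{I_tJ_t}$. It also sees an independent $B_t\sim\mathrm{Bernoulli}(q)$, and it sees $J_t$ when $B_t=1$. With signed gaps $\Delta_{ij}=v-A_{ij}$, regret is

$$R_T=\mathbb E\sum_{t=1}^T\Delta_{I_tJ_t}.$$

For a policy $\pi$, let $\Phi_\pi(A,q,T)$ be the positive part of the supremum of $R_T$ over opponents and reward laws.

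A pair $(i_*,j_*)$ is a *pure saddle* if $A_{ij_*}\le A_{i_*j_*}\le A_{i_*j}$ for all $i,j$. It is *strict* if $\alpha_i=v-A_{ij_*}>0$ for all $i\ne i_*$ and $\beta=\min_{j\ne j_*}(A_{i_*j}-v)>0$. Put

$$C_c=\sum_{(i,j):\Delta_{ij}>0}\frac1{\Delta_{ij}},\qquad C_s=\frac1\beta\sum_{i\ne i_*}\frac1{\alpha_i}.$$

Theorem 1 of Anonymous (2026) gives a policy $\pi^0$, with inputs $m,n,T$, and a universal constant $C$ such that

$$\begin{aligned}R_T&\le C\sqrt{mTL_T}+1&&\text{for all }A,q,\\ R_T&\le CL_TC_c/q&&\text{for all }A\text{ and }q>0,\\ R_T&\le CL_TC_s+1&&\text{at a strict saddle, for all }q,\end{aligned}\tag{1}$$

where $L_T=\log(192m^2(n+1)(T+1)^5)$. Apart from textbook facts, this is the only result we use without proof.

Our coefficient compares the loss from a row with the information it provides. Let $\mathrm d(a,b)$ be the relative entropy between two laws on $\{-1,1\}$ with means $a$ and $b$. For rows $a,b$ and a column distribution $y$, define

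$$D(a,b;y)=(1-q)\,\mathrm d(a\cdot y,b\cdot y)+q\sum_jy_j\,\mathrm d(a_j,b_j),\qquad K(y,a,u,q)=\min_{b\in[u,1]^n}D(a,b;y).\tag{2}$$

The two terms of $D$ come from hidden and revealed rounds. Thus $K_i(y)=K(y,A_i,v,q)$ is the evidence that one play of row $i$ gives against that row being maximin. Set

$$\Delta_i(y)=\sum_jy_j\Delta_{ij},\qquad\rho_i(y)=\sum_jy_j\mathbf 1\{A_{ij}\ne v\}.$$

The loss per unit of evidence is $\theta_i(y)=\Delta_i(y)/K_i(y)$ when $\Delta_i(y)>0$. Otherwise set $\theta_i(y)=0$.

The opponent cannot afford a distribution against which some row clearly earns more than $v$. We therefore define

$$Y_\eta=\{y\in\mathcal S_n:\Delta_i(y)\ge-\eta\rho_i(y)\text{ for all }i\},$$

$$\kappa_\eta=\sup_{y\in Y_\eta}\sum_i\theta_i(y),\qquad\kappa(A,q)=\lim_{\eta\downarrow0}\kappa_\eta,\tag{3}$$

with $\sup\emptyset=0$. The sets $Y_\eta$ are compact and convex, and they decrease to $Y_0$. If the Nash value exceeds $v$, then $Y_0$ is empty and $\kappa=0$.

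**Theorem 1 (Simultaneous adaptation with the optimal coefficient).** *There is a policy $\pi^\star$, given only $m,n,T$, that satisfies all three bounds in (1) with a universal constant. For every $A\in(-1,1)^{m\times n}$ and every $q>0$, it also satisfies*

$$\limsup_{T\to\infty}\frac{\Phi_{\pi^\star}(A,q,T)}{\log T}\le\kappa(A,q).\tag{4}$$

This improves both logarithmic coefficients in (1). Inequality (A.1) gives

$$\kappa(A,q)\le\frac2q\sum_i\max_{j:\Delta_{ij}>0}\frac1{\Delta_{ij}},$$

where an empty maximum is zero. So the sum over columns in $C_c$ becomes a maximum. At a strict saddle, $Y_\eta$ contains only the point mass on $j_*$ once $\eta<\beta$. Hence

$$\kappa(A,q)=\sum_{i\ne i_*}\frac{\alpha_i}{\mathrm d(v-\alpha_i,v)}\le2\sum_{i\ne i_*}\frac1{\alpha_i},$$

which contains neither $1/\beta$ nor $1/q$.

The matching lower bound assumes only a weak form of the second bound in (1).

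**Proposition 1 (Matching lower bound).** *Fix $m,n$ and $q>0$. Let $\pi$ be a policy, possibly given $q$. Suppose there are constants $C',k\ge1$ such that*

$$\Phi_\pi(A',q,T)\le C'\big(1+C_c(A')\log T\big)^k\quad\text{for all }A',T.\tag{5}$$

*If $A\in(-1,1)^{m\times n}$ has a pure saddle, a nonconstant maximin row, or two identical columns, then*

$$\liminf_{T\to\infty}\frac{\Phi_\pi(A,q,T)}{\log T}\ge\kappa(A,q).$$

*For any other $A\in(-1,1)^{m\times n}$, the limit inferior is at least $c_A\kappa(A,q)$, where $c_A>0$ depends only on $A$.*

Appendix B contains the proof.

| Policy | Worst case | Strict saddle | General matrix |
|---|---|---|---|
| Ito et al. (2026), rewards only | $\sqrt{mT}$ | $O(C_s)$ | none |
| Ito et al. (2026), $q=1$ | $\sqrt{mnTL_T}$ | $O(C_c)$ | $O(C_c)$ |
| Anonymous (2026) | $\sqrt{mTL_T}$ | $O(\min\{C_s,C_c/q\})$ | $O(C_c/q)$ |
| This paper | $\sqrt{mTL_T}$ | $\sum_{i\ne i_*}\alpha_i/\mathrm d(v-\alpha_i,v)$ | $\kappa(A,q)$ |

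Table 1: The order of worst-case regret, and the coefficient of $\log T$ at fixed $A$ and $q>0$.

## 3 The policy

Put $\ell=\log T$, $\gamma=1/\log\ell$, $\ell'=(1+3\gamma)\ell$, and

$$\delta=\ell^{-1/3},\quad\epsilon=\ell^{-1/10},\quad\zeta=\ell^{-1/15},\quad\lambda=\ell^{1/10},\quad h=\lceil\lambda/\delta^2\rceil,\quad H=\ell^{21/20}.$$

The notation $\widetilde O$ hides a factor $\gamma^{-c}$, with $c$ depending only on $m,n$. All comparisons among these parameters that we use hold once $T\ge T_0(m,n)$. For smaller $T$, the policy is $\pi^0$.

**Estimates available before play.** Replace each reward by a private random sign $X_t$ with mean $r_t$. The observation is $O_t=(B_tJ_t,X_t)$. Write $\mathbb E^q_{j,a}$ for expectation when the first coordinate is $j$ with probability $q$ and $0$ otherwise, and the sign is independent with mean $a$. Given the past and the actions $(i,j)$, the observation has this law with $a=A_{ij}$.

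A warm-up plays each row $\lceil\ell^{4/5}\rceil$ times. Let $\hat q$ be the revealed fraction of these rounds. Throughout play, $N_{ij}$ counts revealed plays of $(i,j)$, and $\bar X_{ij,N}$ averages the first $N$ of their signs. Let $\mathcal I_{ij}$ be the intersection of the intervals $\bar X_{ij,N}\pm\sqrt{\lambda/N}$ over $1\le N\le N_{ij}$. An entry is *known* once $N_{ij}\ge h$. Its estimate is then frozen at $\hat A_{ij}=\bar X_{ij,h}$.

The *leader* is a row attaining $\hat v=\max_i\min\{\hat A_{ij}:(i,j)\text{ known}\}$. Play after the warm-up is divided into stages. The *level* $u$ of a stage is the value of $\hat v$ at its start. A new stage starts when $\hat v<u-2\delta$, so there are at most $mn$ stages.

An entry is *tied* if it is known and $|\hat A_{ij}-u|\le2\delta$. All other entries, including unknown ones, are *untied*. Define model means and gaps by

$$(\hat a_{ij},\hat\Delta_{ij})=\begin{cases}(u,\,0)&\text{if tied},\\(u,\,-1/\gamma)&\text{if unknown},\\(\hat A_{ij},\,u-\hat A_{ij})&\text{otherwise}.\end{cases}$$

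Put $\hat\Delta_i(y)=\sum_jy_j\hat\Delta_{ij}$, and let $\hat\rho_i(y)$ be the $y$-mass of the untied entries of row $i$.

Each stage starts with $x_i=1$, $Z_i=0$, and $W=0\in\mathbb R^{m+2}$. Here $x_i$ is the fraction of evidence still to be scheduled against row $i$, $Z_i$ is the evidence obtained, and $W$ is a tracking error. Row $i$ is *active* while $x_i>\gamma$. Let $\chi(j)$ indicate that some active row is untied in column $j$.

**Choosing the action.** A *bet* is a function $f$ from observations to $[\gamma/2,2/\gamma]$. Its size and its price in column $j$ are

$$|f|_j=\max_{o\in\{0,j\}\times\{-1,1\}}|f(o)-1|,\qquad g_f(j)=\max_{b\in[u,1]}\mathbb E^{\hat q}_{j,b}[f-1].$$

A *plan* $\sigma$ is a finitely supported measure of mass at most one on pairs $(i,f)$. Its cost, load, and evidence in column $j$ are

$$\begin{aligned}c(\sigma,j)&=\sum_{i,f}\sigma(i,f)\hat\Delta_{ij},\\ w(\sigma,j)&=\chi(j)+\sum_{i,f}\sigma(i,f)\big(\mathbf 1\{(i,j)\text{ untied}\}+|f|_j\big),\\ z_i(\sigma,j)&=\sum_f\sigma(i,f)\big(\mathbb E^{\hat q}_{j,\hat a_{ij}}[\log f]-g_f(j)\big).\end{aligned}$$

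Write $\psi=(c,w,z_1,\dots,z_m)$, and extend $\psi$ and $\chi$ linearly to column distributions. The attainable arrays $(\psi(\sigma,j))_j$ form a compact convex set. By the minimax theorem, we can choose $(\sigma_t,y_t)$ with

$$\langle W,\psi(\sigma_t,j)\rangle\le\langle W,\psi(\sigma,y_t)\rangle\quad\text{for all }j,\sigma.\tag{6}$$

Give probability $\epsilon\sigma_t(i,f)$ to row $i$ with bet $f$. Give a further probability $\epsilon^2$ to each active row, and all remaining probability to the leader, in both cases with the trivial bet $f\equiv1$. The row marginal is $p_t$. The bet $f_t$ is drawn privately, given $I_t$.

**Updating the tests.** After every round, add to each $Z_i$ the increment

$$\mathbf 1\{I_t=i\}\log f_t(O_t)-\frac{\epsilon B_t}{\hat q}\sum_f\sigma_t(i,f)\big(g_f(J_t)+\zeta|f|_{J_t}\big).\tag{7}$$

A bet can pay on a hidden round, when its price cannot be computed. The second term collects the average price on revealed rounds. Because bets are rare, this adds little variance.

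**The response to a column distribution.** Given $y$, define a plan $\sigma^*(y)$ as follows. If $\chi(y)=0$, take the zero plan.

Otherwise let $\rho^*=\max_{i\text{ active}}\hat\rho_i(y)\ge\chi(y)/m$. Choose the largest $\tau\in\{\rho^*\gamma^{2k}:0\le k<m\}$ for which no $\hat\rho_i(y)$ lies in $[\gamma^2\tau,\tau)$. Such a $\tau$ exists, since at most $m-1$ rows lie in these $m$ disjoint intervals. Put $S=\{i:\hat\rho_i(y)\ge\tau\}$. Then $S$ contains an active row, and $\tau\ge\gamma^{2m}\chi(y)$. There are two cases.

- *Profit step.* If some $i\in S$ has $\hat\Delta_i(y)\le-\gamma\hat\rho_i(y)/2$, put mass one on such a row, with the trivial bet.
- *Test step.* Otherwise let $s=\gamma^6\tau$ and $\hat K_i=K(y,\hat a_i,u,\hat q)$. For each $i\in S$, put mass $sx_i/\hat K_i$ on row $i$, with the bet that Lemma A.3 provides for $(y,\hat a_i,u,\hat q)$. Section 4 checks that the total mass is at most one.

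On a revealed round, set $\psi_t=\psi(\sigma_t,J_t)$ and $\psi_t^*=\psi(\sigma^*(y_t),y_t)$, and add $\psi_t-\psi_t^*$ to $W$. If the response is a test step, also update

$$x_i\leftarrow(1-s')x_i\quad(i\in S),\qquad s'=\frac{\epsilon s}{\hat q\ell'}.\tag{8}$$

Thus every tested row loses the same fraction of its remaining requirement.

**Exits.** The policy runs $\pi^0$ afresh for all remaining rounds if one of the following occurs.

- (E1) $\hat q<\gamma$; or some row has no known entry after the warm-up; or the revealed fraction of the first $\lceil\ell^2\rceil$ rounds, once available, differs from $\hat q$ by more than $\delta/2$.
- (E2) A frozen estimate exceeds $1-\gamma$ in absolute value, or two frozen estimates differ by an amount in $(2\delta,\gamma)$.
- (E3) The intervals $\mathcal I_{ij}$ of the tied entries have no common point.
- (E4) The sum of $\epsilon(w_t+w_t^*)$ over the revealed rounds of the current stage exceeds $H$.
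- (E5) A row becomes inactive while $Z_i<\ell$.

**Algorithm 1** The policy $\pi^\star$, for $T\ge T_0(m,n)$

1. Run the warm-up. Repeat steps 2–5 until an exit or the horizon.
2. Check (E1) and (E2). Start a stage if required. Check (E3).
3. Solve (6), announce $p_t$, and draw the row and the bet.
4. Update each $Z_i$ by (7).
5. If the column is revealed, update $W$ and $x$ using the model in force before the round. Check (E4) and (E5), and update the entry statistics.

## 4 Regret analysis

We first show that actual play tracks the responses. This reduces regret to the cost of test steps, which we bound at every horizon and then in the limit. If $C_c=0$, every gap is nonpositive and the theorem is immediate. Assume $C_c>0$ and $T\ge T_0$.

**Tracking the responses.** By (E2), every untied entry has $|\hat\Delta_{ij}|\ge\gamma$. Consider a row $i\in S$ at a test step. Let $\rho^+$ be the $y$-mass of its positive model gaps, and $\rho^?$ the mass of its unknown entries. Then

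$$-\gamma\hat\rho_i/2<\hat\Delta_i(y)\le\min\{2\rho^+-\gamma(\hat\rho_i-\rho^+),\ 2\hat\rho_i-\rho^?/\gamma\}.$$

Together with Lemma A.1(i), this gives

$$\rho^+\ge\gamma\hat\rho_i/6,\qquad\rho^?\le3\gamma\hat\rho_i,\qquad\hat K_i\ge\hat q\gamma^2\rho^+/2\ge\gamma^5\hat\rho_i.\tag{9}$$

Hence the response has mass at most $m\gamma\le1$. Also, only rows with a positive model gap are tested, and such a gap persists through the stage. The leader has none, so it is always active.

For a stage, define

$$\Theta=\sum_{\text{test steps}}\ \sum_{i\in S}s'x_i\hat\theta_i,\qquad\hat\theta_i=\hat\Delta_i(y)/\hat K_i,$$

with $x_i$ taken before the update. For each row, the weights $s'x_i$ sum to at most one.

**Lemma 1.** *At all times in each stage, with sums over its revealed rounds,*

$$\epsilon\sum z_i(\sigma_t,J_t)\ge\hat q\ell'(1-x_i)-\sqrt\ell,$$

$$\epsilon\sum c(\sigma_t,J_t)\le\hat q\ell'\Theta+\sqrt\ell-\ell^{1.04}\,\mathbf 1\{\mathrm{E4}\}.$$

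*Proof.* The definitions give $w\le3/\gamma$ and $\|\psi\|=\widetilde O(w)$. By (E4), $\epsilon\sum(w_t+w_t^*)\le2H$, even after the last round. By (6), each update of $W$ has nonpositive inner product with $W$. Therefore

$$\|W\|^2\le\sum\|\psi_t-\psi_t^*\|^2=\widetilde O(H/\epsilon),\qquad\text{so}\qquad\epsilon\|W\|\le\sqrt\ell.$$

At a test step, Lemma A.3 gives $\epsilon z_i^*=\epsilon sx_i=\hat q\ell's'x_i$ for $i\in S$. All other responses have zero evidence. Summing proves the first inequality.

Test steps contribute $\hat q\ell'\Theta$ to $\epsilon\sum c_t^*$. A profit step on row $i$ has $w^*\le2\gamma^{-2m}\hat\rho_i$, and hence $c^*\le-\gamma^{2m+2}w^*$. This proves the second inequality when (E4) does not occur.

By (9) and Lemma A.3, a test step has $w^*=\widetilde O(s)$. It also multiplies some $x_i>\gamma$ by $1-s'\ge1/2$. Hence $\sum s'\le m\log(2/\gamma)$, and test steps contribute $\widetilde O(\ell)$ to $\epsilon\sum w_t^*$. If (E4) occurs, the bound on $W$ gives $\epsilon\sum w_t^*\ge H/3$. Responses with $\chi(y)=0$ have no load, so profit steps contribute at least $H/4$. Their contribution to $\epsilon\sum c_t^*$ is at most $-\gamma^{2m+2}H/4\le-\ell^{1.04}$. □

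**From responses to regret.** Fix a maximin row $i_*$. Call a stage *low* if $u\le v+10\epsilon$, and *high* otherwise. Let $R_T^0$ be the smallest applicable right side of (1), and put

$$\Gamma=\max_{(i,j):\Delta_{ij}>0}\min\Big\{\frac1{A_{i_*j}-A_{ij}},\sqrt T\Big\}.$$

**Lemma 2.** *There is an event $\mathcal G$ on which $\hat q\ge\gamma$, $|\hat q-q|\le\delta$, all frozen estimates have error at most $\delta$, all levels are at least $v-\delta$, and at most one stage is low. Let $\Theta$ refer to that stage, with $\Theta=0$ if there is none. For all $A$ and $q$,*

$$R_T\le\mathbb E\big[\mathbf 1_{\mathcal G}(\hat q/q)\ell'\Theta\big]+\ell^{0.97}+\ell^{2/5}\Gamma+R_T^0.\tag{10}$$

*For fixed $A\in(-1,1)^{m\times n}$ and $q>0$, uniformly over opponents and reward laws,*

$$R_T\le\mathbb E\big[\mathbf 1_{\mathcal G}(\hat q/q)\ell'\Theta\big]+o(\ell).\tag{11}$$

At $q=0$ the event is empty and the expectation is read as zero. Appendix C proves the lemma. For the rest of this section we work in the low stage on $\mathcal G$, where $(\hat q/q)\ell'\le4\ell$.

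**The bounds at every horizon.** Each known entry satisfies $|u-\hat A_{ij}-\Delta_{ij}|\le11\epsilon$. A positive model gap is at least $\gamma$, so it implies $0<\Delta_{ij}\le2\hat\Delta_{ij}$. Applying (A.1) to each $\hat\theta_i$ gives

$$\hat q\Theta\le\min\{4C_c,\ 2m/\gamma\}.\tag{12}$$

Since $\Gamma\le\min\{C_c,\sqrt T\}$ and $C_c\ge1/2$, inequality (10) gives the first two bounds of (1).

At a strict saddle, $C_s\ge1/4$. Every denominator in $\Gamma$ is at least $\min\{\beta,\min_i\alpha_i\}\ge1/(2C_s)$, so $\Gamma\le2C_s$. It remains to show that $\Theta\le16C_s$.

If $\min\{\beta,\min_i\alpha_i\}<\gamma^3$, then (12) gives $\Theta\le2m/\gamma^2\le C_s$. Otherwise, the entries $(i_*,j)$ with $j\ne j_*$ and $(i,j_*)$ with $i\ne i_*$ are all untied. Row $i_*$ has no positive model gap, so $i_*\notin S$ at any test step. It follows that $1-y_{j_*}\le\hat\rho_{i_*}(y)<\gamma^2$.

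For $i\in S$, (9) now shows that $(i,j_*)$ is known. Thus $\hat\Delta_{ij_*}\ge\max\{\gamma,\alpha_i/2\}$, and

$$u-\hat a_i\cdot y\ge(1-\gamma^2)\hat\Delta_{ij_*}-2\gamma^2\ge\alpha_i/4.$$

Since $\hat\Delta_i(y)\le u-\hat a_i\cdot y$, Lemma A.1(i) gives $\hat\theta_i\le8/\alpha_i$. Hence $\Theta\le8\beta C_s\le16C_s$.

**The exact coefficient.** Fix $A\in(-1,1)^{m\times n}$ and $q>0$. Let $\Delta_0$ be the smallest nonzero $|\Delta_{ij}|$, and fix $0<\eta\le\Delta_0/2$. We value the remaining requirements by

$$V(x)=\sup_{y\in Y_\eta}\sum_ix_i\theta_i(y).$$

This function is nonnegative and convex on $[0,1]^m$, and $V(\mathbf 1)=\kappa_\eta$. We show that each test step costs no more than the decrease in $V$, up to a vanishing error. All $o(1)$ terms below are uniform over test steps.

For large $T$, the level estimates an entry equal to $v$. Thus $|u-v|\le\delta$, and a known entry is tied exactly when $A_{ij}=v$.

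Consider a test step $(y,S)$, and let $E_i$ be the set of untied columns of row $i$. Remove the columns in $\bigcup_{i\notin S}E_i$ from $y$, and normalize to obtain $y'$. Then $\rho_i(y')=0$ for $i\notin S$. The removed mass is at most $m\gamma^2\tau$, whereas $y(E_i)\ge\tau$ for $i\in S$.

For $i\in S$, both $y(E_i)$ and $y(\cdot\mid E_i)$ therefore change by $o(1)$. By (9), unknown entries have conditional mass $o(1)$. Consequently $\rho_i(y')=(1-o(1))y'(E_i)$ and

$$\frac{\Delta_i(y')}{y'(E_i)}\ge\frac{\hat\Delta_i(y)}{y(E_i)}-o(1)\ge-o(1),\qquad\frac{K_i(y')}{y'(E_i)}=\frac{\hat K_i}{y(E_i)}+o(1).$$

The last identity uses Lemma A.1(iii): delete the unknown entries from both conditional distributions, and apply uniform continuity on a compact set.

Hence $y'\in Y_\eta$ for large $T$. By Lemma A.2, $K_i(y')/y'(E_i)$ is bounded away from zero. It follows that

$$\hat\theta_i\le\theta_i(y')+o(1)\qquad(i\in S).\tag{13}$$

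Let $x^{-S}$ be $x$ with its coordinates in $S$ set to zero. We claim that

$$\sum_{i\in S}x_i\theta_i(y')+V(x^{-S})\le V(x).\tag{14}$$

To see this, take any $y''\in Y_\eta$ and put $y^r=(1-r)y'+ry''\in Y_\eta$. For $i\in S$, continuity gives $\theta_i(y^r)\to\theta_i(y')$ as $r\downarrow0$.

For $i\notin S$, we have $\Delta_i(y^r)=r\Delta_i(y'')$. Let $b$ be the minimizer for $y''$ from Lemma A.1(ii). The convex function $D(A_i,b;\cdot)$ vanishes at $y'$, so $K_i(y^r)\le rK_i(y'')$. Thus $\theta_i(y^r)\ge\theta_i(y'')$. Letting $r\downarrow0$ and maximizing over $y''$ proves (14).

Update (8) replaces $x$ by $x^+=(1-s')x+s'x^{-S}$. Convexity and (14) give

$$\sum_{i\in S}s'x_i\theta_i(y')\le V(x)-V(x^+).$$

Summing over test steps and using (13) yields $\Theta\le\kappa_\eta+o(1)$. Substitute this into (11), let $T\to\infty$, and then let $\eta\downarrow0$. This proves (4) and completes the proof of Theorem 1. □

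## 5 The dependence on the revelation probability

Anonymous (2026) exhibits coefficients of orders $q^{-1}$ and $q^{-1/2}$. Formula (3) shows that these are the only ways in which the coefficient can grow.

**Theorem 2 (Three possible exponents).** *Fix $A\in(-1,1)^{m\times n}$. Either $\kappa(A,q)=0$ for all $q>0$, or there is $e\in\{0,\frac12,1\}$ such that $\kappa(A,q)\asymp q^{-e}$ on $(0,1]$. The implied constants depend only on $A$.*

*Proof.* We may assume that $A$ is nonconstant and $Y_0\ne\emptyset$. The coefficient lies between the maximum and the sum of the numbers $\kappa^{(i)}=\lim_{\eta\downarrow0}\sup_{Y_\eta}\theta_i$, so it suffices to treat one row. For small $\eta$, Lemma A.2 gives

$$\theta_i(y)\asymp\frac{\Delta_i(y)}{\Delta_i(y)^2+q\rho_i(y)}\qquad\text{when }y\in Y_\eta,\ \Delta_i(y)>0.\tag{15}$$

Suppose first that $\rho_i>0$ on $Y_0$. By compactness, $\rho_i$ is bounded below and $\theta_i$ is continuous on $Y_\eta$ for small $\eta$. Therefore $\kappa^{(i)}\asymp\max_{z\in I}z/(z^2+q)$, where $I=\Delta_i(Y_0)$ is a compact interval in $[0,2]$. This maximum is zero if $I=\{0\}$, has order one if $0\notin I$, and has order $q^{-1/2}$ otherwise.

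Suppose next that $\rho_i(y^0)=0$ for some $y^0\in Y_0$. Put $M=\lim_{\eta\downarrow0}\sup_{Y_\eta}(\Delta_i)_+/\rho_i$, with $0/0=0$. This number is finite and independent of $q$. Dropping the square in (15) gives $\kappa^{(i)}=O(M/q)$. Evaluating (15) at $(1-r)y^0+ry$ and letting $r\downarrow0$ gives the reverse bound. □

For $0<\alpha<1$ and $|c|<1$, the matrix $\begin{pmatrix}0&0\\-\alpha&c\end{pmatrix}$ has exponent $0$ if $c<0$, exponent $1/2$ if $c>0$, and exponent $1$ if $c=0$. By Proposition 1, the classification also describes the best coefficient attainable under (5), on every matrix with entries in $(-1,1)$.

## 6 Conclusion

One policy can keep the simultaneous guarantees (1) and attain the smallest logarithmic coefficient compatible with them, on every matrix with entries in $(-1,1)$ and a pure saddle. The coefficient is a supremum over a single column distribution, shared by all rows. Testing rows in proportion to their remaining requirements removes the opponent's benefit from changing that distribution during play.

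The improvement is asymptotic. Our threshold $T_0(m,n)$ is very large, and we make no claim about running time. At $q=0$ we only retain the earlier bounds. One case of the exact constant also remains open: matrices without a pure saddle whose Nash value equals $v$, whose columns are distinct, and whose maximin rows are all constant. There our bounds differ by a factor depending only on $A$.

## A PROPERTIES OF THE INFORMATION FUNCTION

### A.1 Bounds and continuity

**Lemma A.1.** Let $a\in(-1,1)^n$, $u\in(-1,1)$, $q\in(0,1]$, and $K=K(y,a,u,q)$.

(i) $K\ge\frac12(u-a\cdot y)_+^2$ and $K\ge\frac q2\sum_jy_j(u-a_j)_+^2$. In particular,

$$\sum_jy_j(u-a_j)_+\le\frac{2K}q\max_{j:a_j<u}\frac1{u-a_j}.\tag{A.1}$$

(ii) Some minimizer in (2) satisfies $u\le b_j\le\max\{a_j,u\}$ for all $j$.

(iii) There is a continuous function $\mathcal K$ on $[0,1]\times\mathcal S_n\times(-1,1)^{n+1}\times(0,1]$ such that

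$$K=y(E)\,\mathcal K\big(y(E),y(\cdot\mid E),a,u,q\big)$$

whenever $y(E)>0$ and $a_j=u$ outside $E$. The value $\mathcal K(r,\nu,a,u,q)$ does not depend on $a_j$ when $\nu_j=0$.

*Proof.* Pinsker's inequality gives $\mathrm d(a,b)\ge(a-b)^2/2$. Joint convexity gives $D(a,b;y)\ge\mathrm d(a\cdot y,b\cdot y)$. These prove (i).

For (ii), put $\bar a_j=\max\{a_j,u\}$ and replace $b$ by $b'=\min\{b,\bar a\}$. No revealed term increases. If $b'\cdot y\ge a\cdot y$, the hidden term does not increase either. Otherwise, move $b'$ toward $\bar a$ until its mean equals $a\cdot y$. This makes the hidden term zero and increases no revealed term. The minimum is therefore attained on the stated compact box.

For (iii), parametrize the box by $b_j=u+z_j(a_j-u)_+$ and define

$$\mathcal K(r,\nu,a,u,q)=\min_{z\in[0,1]^n}\Big\{\frac{1-q}r\,\mathrm d\big(u+r(a\cdot\nu-u),\,u+r(b\cdot\nu-u)\big)+q\sum_j\nu_j\mathrm d(a_j,b_j)\Big\}.$$

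The first term is $O(r)$, locally uniformly in the other variables. It therefore extends continuously by zero at $r=0$. A minimum of a jointly continuous function over a fixed compact set is continuous. □

**Lemma A.2.** Let $A\in(-1,1)^{m\times n}$ be nonconstant, and let $\Delta_0$ be its smallest nonzero $|\Delta_{ij}|$. There are $c_1,c_2>0$, depending only on $A$, such that for all $y\in Y_{\Delta_0/2}$,

$$c_1\big(\Delta_i(y)_+^2+q\rho_i(y)\big)\le K_i(y)\le D(A_i,v\mathbf 1;y)\le c_2\big(\Delta_i(y)^2+q\rho_i(y)\big).$$

*Proof.* Let $\rho^+$ be the mass of the positive gaps in row $i$. Then $2\rho^+-\Delta_0(\rho_i-\rho^+)\ge\Delta_i(y)\ge-\Delta_0\rho_i/2$, so $\rho^+\ge\Delta_0\rho_i/8$. Lemma A.1(i) gives the first inequality. The second holds by definition. The third follows from $\mathrm d(a,v)\le(a-v)^2/(1-v^2)$. □

### A.2 The optimal bet

The next lemma is a finite case of the reverse information projection used by Grünwald et al. (2024).

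**Lemma A.3.** Suppose $u$ and all $a_j$ lie in $[-1+\gamma,1-\gamma]$. For every $y$ there is a bet $f$ with

$$\sum_jy_j\big(\mathbb E^{\hat q}_{j,a_j}[\log f]-g_f(j)\big)=K(y,a,u,\hat q),\qquad\sum_jy_j|f|_j\le\frac4\gamma\,y(\{j:a_j\ne u\}).$$

*Proof.* Take the minimizer $b$ of Lemma A.1(ii). For a sign $X$, set

$$f(0,X)=\frac{1+X\,a\cdot y}{1+X\,b\cdot y},\qquad f(j,X)=\frac{1+Xa_j}{1+Xb_j}.$$

These values lie in $[\gamma/2,2/\gamma]$, and $\sum_jy_j\mathbb E^{\hat q}_{j,a_j}[\log f]=K$.

For $b'\in[u,1]^n$, the derivative of $D(a,\cdot\,;y)$ at $b$ in direction $b'-b$ is $-\sum_jy_j\mathbb E^{\hat q}_{j,b'_j}[f-1]$. It is nonnegative by optimality, and it is zero at $b'=b$. Maximizing over each $b_j'$ separately gives $\sum_jy_jg_f(j)=0$.

Finally, put $\rho=y(\{j:a_j\ne u\})$. When $a_j=u$, we have $b_j=u$ and $f(j,\cdot)=1$. Also $|f(0,X)-1|\le|a\cdot y-b\cdot y|/\gamma\le2\rho/\gamma$. These two facts give the size bound. □

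## B THE LOWER BOUND

### B.1 Proof of Proposition 1

We use the change of measure of Lai & Robbins (1985), with rare columns as in Anonymous (2026). An intermediate matrix shows that the learner cannot exploit the small gains allowed by $Y_\eta$. All rewards in this proof are signs.

Assume $\kappa>0$, so that $Y_0\ne\emptyset$. Put $\ell=\log T$ and $\eta=\ell^{-2k-2}$. Constants may depend on $A,q,C',k$.

**Choosing the column distribution.** Take $y^0\in Y_\eta$ with $\sum_i\theta_i(y^0)\ge\kappa-o(1)$.

If a maximin row is nonconstant, then for large $T$ the distribution $y^0$ avoids every column where that row exceeds $v$. If two columns are identical, move all their mass to one of them. This preserves $\Delta_i$ and $\rho_i$. It also preserves $K_i$, because replacing the two coordinates of $b$ by their weighted average cannot increase $D$. In both cases some column is unused.

We next remove extremely small positive probabilities. List the positive coordinates of $y^0$ in decreasing order. Raise to $\eta$ each ratio of consecutive coordinates that is below $\eta$, keep the other ratios, and normalize. The result $y$ has the same support, and its positive coordinates are at least $\eta^{n-1}/n$.

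The changed ratios divide the list into blocks, and $y$ is proportional to $y^0$ on each block. For any $E$ meeting the support, both $y(\cdot\mid E)$ and $y^0(\cdot\mid E)$ put mass at least $1-n\eta$ on the first block meeting $E$. Hence they differ by $O(\eta)$. Apply this to $E=[n]$ and to $E=\{j:A_{ij}\ne v\}$. Lemmas A.1(iii) and A.2 give

$$y\in Y_{O(\eta)},\qquad\sum_i\theta_i(y)\ge\kappa-o(1).$$

From now on, write $\rho_i=\rho_i(y)$ and let $N_i$ count plays of row $i$.

**Removing the small gains.** Form $A^-$ by lowering every entry different from $v$ by $\sqrt\eta$. For large $T$, its maximin value is $v$ and $C_c(A^-)\le C_c(A)$. Against $y$, its row $i$ loses at least $\sqrt\eta\rho_i/2$ per play.

Let $P$ and $P^-$ be the laws of the learner's record under $A$ and $A^-$, with columns drawn independently from $y$. Assumption (5) gives

$$\eta\sum_i\rho_i\mathbb E^-N_i=O(\sqrt\eta\,\ell^k)=O(1/\ell).$$

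A play of row $i$ contributes $D(A_i^-,A_i;y)=O(\eta\rho_i)$ to $\mathrm{KL}(P^-\|P)$. Pinsker's and Markov's inequalities therefore give

$$\|P-P^-\|_{\mathrm{TV}}\to0,\qquad P\Big(\sum_i\rho_iN_i>1/\eta\Big)\to0.\tag{B.1}$$

**Forcing exploration.** Fix $\varepsilon\in(0,1/4)$ and a row $i$ with $\Delta_i(y)>0$. In the three cases named in the proposition, let $b$ be the minimizer of Lemma A.1(ii). In the remaining case, let $b=v\mathbf 1$. Put

$$K_i'=D(A_i,b;y),\qquad n_i=\lfloor(1-2\varepsilon)\ell/K_i'\rfloor,\qquad\omega=\eta^n.$$

Lemma A.2 gives $K_i'=\Omega(\rho_i)$. Hence $n_i=\ell^{O(1)}$ and $\omega=o(K_i')$.

Form $A^+$ from $A^-$ by replacing row $i$ with $b+\omega\mathbf 1$. We need a distribution $y^+$ that holds every row of $A^+$ to at most $v+\omega$.

- If $A$ has a pure saddle, use its column $j_*$. Here $b_{j_*}=v$ because $A_{ij_*}\le v$.
- In the other two named cases, set all entries of an unused column of $A^+$ to $v+\omega$, and use that column.
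- In the remaining case, use $y^+=y$.

In every case, $A^+$ has maximin value $v+\omega$ and $C_c(A^+)\le mn/\omega$. Let $P^+$ be the law of the record under $A^+$ with independent columns from $y$.

Consider an opponent for $A^+$ that uses $y$ until row $i$ has been played $n_i$ times, and then uses $y^+$. Before the switch, every other row loses at least $\omega$ per play. The regret is thus at least $\omega(T-n_i)P^+(N_i<n_i)-2n_i$. By (5),

$$P^+(N_i<n_i)\le\ell^{O(1)}/T.$$

The laws $P^-$ and $P^+$ differ only in the observations from row $i$. Under $P^-$, the successive log-likelihood ratios of these observations can be taken independent and identically distributed. Since $\mathrm d$ is Lipschitz on compact subsets of $(-1,1)^2$, their mean is $K_i'+O(\sqrt\eta\rho_i+\omega)=(1+o(1))K_i'$.

Their second moment is $O(\rho_i)$. Indeed, the ratio is $O(\rho_i)$ on hidden rounds and $O(\omega)$ on revealed columns with $A_{ij}=v$. It is $O(1)$ on the other revealed columns, which have mass $\rho_i$.

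By Kolmogorov's maximal inequality, the first $n_i$ partial sums stay below $(1-\varepsilon)\ell$ with probability $1-o(1)$. Consequently

$$P^-(N_i<n_i)\le T^{1-\varepsilon}P^+(N_i<n_i)+o(1)=o(1).\tag{B.2}$$

**Returning to $A$.** Let the opponent use $y$ until $\sum_i\rho_iN_i$ exceeds $1/\eta$, and a fixed element of $Y_0$ afterward. Rounds after the switch have nonnegative expected regret. Before it, rows with $\Delta_i(y)<0$ contribute at least $-O(\eta)(1/\eta+1)=-O(1)$.

By (B.1) and (B.2), with probability $1-o(1)$ there is no switch and $N_i\ge n_i$ for every row with $\Delta_i(y)>0$. Therefore

$$R_T\ge(1-2\varepsilon-o(1))\,\ell\sum_{i:\Delta_i(y)>0}\frac{\Delta_i(y)}{K_i'}-O(1).$$

In the named cases $K_i'=K_i(y)$. In the remaining case, Lemma A.2 gives $K_i'\le(c_2/c_1)K_i(y)$. Letting $T\to\infty$ and then $\varepsilon\downarrow0$ proves the proposition. □

### B.2 Policies with only fixed-instance guarantees

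Anonymous (2026) also studies policies whose logarithmic constant may depend arbitrarily on the matrix. For these policies, the proof above gives the lower bound $\kappa_0$ in the three named cases. Take a fixed $y\in Y_0$, take $A^-=A$, and fix $\omega$ small enough in terms of $y$ and $\varepsilon$. The last opponent then never needs to switch.

For small $\eta$, we have $Y_\eta=Y_0$ at a strict saddle, and also when no entry exceeds $v$. When $m=2$, every $y\in Y_\eta$ with positive objective lies in $Y_0$, and its support contains a saddle column. So $\kappa_0=\kappa$ in these cases, and Theorem 1 is exactly optimal in this larger class too. This determines the coefficients that Proposition A.2 and Theorem D.4 of Anonymous (2026) bound up to constant factors.

In general the limit in (3) is needed. The matrix

$$\frac12\begin{pmatrix}0&0&0&0\\1&-1&1&0\\-1&1&1&0\\0&0&-1&0\end{pmatrix}$$

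has a pure saddle and $\kappa_0=0$. The distribution $(\frac{1-r}2,\frac{1-r}2,r,0)$ lies in $Y_r$, and its ratio $\theta_4$ tends to $1/(2q\,\mathrm d(-\frac12,0))$ as $r\downarrow0$. Thus $\kappa>0$.

## C PROOF OF LEMMA 2

Call a round *main* if it follows the warm-up and precedes any exit. Put

$$d_t=\sum_ip_t(i)\Delta_{iJ_t},\qquad\mathcal D=\sum_{t\text{ main}}B_td_t.$$

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$ and $J_t$. Write $w_t=w(\sigma_t,J_t)$ on every main round.

### C.1 Confidence events

Let $\mathcal Q=\{\hat q\ge\gamma,\ |\hat q-q|\le\delta\}$. On this event $q\ge\gamma/2$.

Hoeffding's inequality gives $\Pr(|\hat q-q|>\delta/4)\le\ell^{-3}$. It also shows that the revealed fraction of the first $\lceil\ell^2\rceil$ rounds is within $\delta/4$ of $q$, except with probability $1/T$. By (E1), the main rounds on $\mathcal Q^c$ therefore contribute at most $2\lceil\ell^2\rceil\ell^{-3}+2\le3$ to the regret.

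The indicator $B_t$ is independent of $\mathcal F_{t-1}$ and $J_t$. After an exit, (1) applies conditionally on the past. Hence

$$R_T\le2m\lceil\ell^{4/5}\rceil+3+q^{-1}\mathbb E[\mathbf 1_{\mathcal Q}\mathcal D]+R_T^0\Pr(\text{exit}).\tag{C.1}$$

If $q<\gamma/2$, then $\mathcal Q$ is empty, its term is absent, and (10) follows. Assume $q\ge\gamma/2$.

For $\Lambda\ge\lambda$, let $\mathcal E(\Lambda)$ be the event that, for all entries and at all times up to the exit,

$$|\bar X_{ij,N}-A_{ij}|\le\sqrt{\Lambda/N}\quad(1\le N\le N_{ij}),\qquad\sum_tB_tp_t(i)\mathbf 1\{J_t=j\}\le2N_{ij}+2\Lambda.$$

By the maximal Hoeffding inequality, the first bound fails on a given dyadic range of $N$ with probability at most $2e^{-\Lambda/4}$. For the second, $\exp(\frac12\sum_tB_tp_t(i)\mathbf 1\{J_t=j\}-N_{ij})$ is a supermartingale. Ville's inequality bounds its failure probability by $e^{-\Lambda}$. Thus

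$$\Pr(\mathcal E(\lambda)^c)\le\ell^{-3},\qquad\Pr(\mathcal E(8\ell)^c)\le1/T.$$

On $\mathcal E(\Lambda)$, every point of $\mathcal I_{ij}$ is within $2\sqrt{\Lambda/N_{ij}}$ of $A_{ij}$. Also, for every $N\ge0$,

$$\sum_tB_tp_t(i)\mathbf 1\{J_t=j,\ N_{ij}\le N\text{ before round }t\}\le2(N+1)+2\Lambda.\tag{C.2}$$

### C.2 The maximin row stays active

We show that on $\mathcal Q$, the process $e^{Z_{i_*}}$ is a supermartingale during each low stage. Condition on the past and on $J_t=j$. Put

$$F=\epsilon\sum_f\sigma_t(i_*,f)|f|_j,\qquad G=\epsilon\sum_f\sigma_t(i_*,f)g_f(j),$$

so that $|G|\le F\le2\epsilon/\gamma$. By (7), $e^{Z_{i_*}}$ is multiplied by $(1+M_1)e^{-M_2}$, where

$$M_1=\mathbf 1\{I_t=i_*\}(f_t(O_t)-1),\qquad M_2=B_t(G+\zeta F)/\hat q.$$

We have $\mathbb E_t|M_1|\le F$ and $|M_2|\le2F/\gamma\le1$. Replacing $(q,A_{i_*j})$ by $(\hat q,\max\{A_{i_*j},u\})$ changes the observation law by at most $2\delta+10\epsilon$ in $L^1$. Therefore

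$$\mathbb E_tM_1\le G+(2\delta+10\epsilon)F,\qquad\mathbb E_tM_2\ge G+\zeta F-2\delta F/\gamma.$$

Using $1+M_1>0$ and $e^{-M_2}\le1-M_2+M_2^2$, we obtain

$$\mathbb E_t\big[(1+M_1)e^{-M_2}\big]\le1-\zeta F+\widetilde O(\epsilon)F\le1.$$

By Ville's inequality, $Z_{i_*}$ reaches $\ell$ in a given low stage with probability at most $1/T$. Let $\mathcal V$ be the event that $i_*$ is active in every round of every low stage. Exit (E5) gives $\Pr(\mathcal Q\setminus\mathcal V)\le mn/T$.

Define $\mathcal G=\mathcal Q\cap\mathcal V\cap\mathcal E(\lambda)$. On this event, frozen estimates have error at most $\delta$, so every level is at least $v-\delta$. By (E2), successive levels differ by at least $\gamma$. Hence at most one stage is low.

### C.3 Loss on tied entries

Define the *tied loss* of a round as $\sum_{i:(i,J_t)\text{ tied}}p_t(i)(\Delta_{iJ_t})_+$. We claim that on $\mathcal V\cap\mathcal E(\Lambda)$, the revealed rounds of a low stage with $\chi(J_t)=0$ have total tied loss

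$$O(mn\Lambda\epsilon^{-2}\Gamma).\tag{C.3}$$

Fix an entry with $\Delta_{ij}>0$, and put $\Delta=A_{i_*j}-A_{ij}\ge\Delta_{ij}$. In a round where this entry contributes, both $(i,j)$ and $(i_*,j)$ are tied. Their intervals intersect by (E3), so $\min\{N_{ij},N_{i_*j}\}\le16\Lambda/\Delta^2$.

Since $i_*$ is active, $p_t(i)\le\epsilon^{-2}p_t(i_*)$. Applying (C.2) to both entries bounds the sum of $p_t(i)$ over these rounds by $O(\Lambda\epsilon^{-2}/\Delta^2)$. This sum is also at most $T$. The loss is thus $O(\Lambda\epsilon^{-2}\min\{1/\Delta,\sqrt T\})$, which proves (C.3).

We also need a rough bound for use outside $\mathcal G$. On $\mathcal V\cap\mathcal E(8\ell)$,

$$\mathcal D\le\ell^2(1+\Gamma).\tag{C.4}$$

Indeed, a stage has at most $2H/\epsilon$ revealed rounds with $\chi(J_t)=1$. In its other revealed rounds, untied entries are played only through the plan, because the leader is active. These plays cost at most $2\epsilon\sum B_tw_t\le4H$. The remaining tied loss in low stages is bounded by (C.3).

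In a high stage, consider a tied entry with $A_{ij}<v$. Its interval is nonempty by (E3) and lies within $3\delta$ of $u>v+10\epsilon$. This forces $N_{ij}=O(\ell/\epsilon^2)$, so its loss is $O(\ell/\epsilon^2)$ by (C.2). Summing over entries and stages proves (C.4). Since $\mathcal D\le2T$ always,

$$\mathbb E[\mathbf 1_{\mathcal Q\setminus\mathcal G}\mathcal D]\le(1+\Gamma)/\ell+2(mn+1).\tag{C.5}$$

### C.4 Loss on the confidence event

Work on $\mathcal G$. Let $U$ be the total play probability of unknown entries over revealed main rounds. By (C.2), $U\le2mn(h+\lambda)$.

**High stages.** The leader has probability at least $1-2\epsilon$, and its known entries are at least $u-3\delta\ge v+9\epsilon$. So $d_t\le-4\epsilon$ when its current entry is known. That entry is unknown in at most $2U$ revealed rounds.

If the high stages contain $N$ revealed rounds, they therefore contribute at most $-4\epsilon N+6U$ to $\mathcal D$. If (E4) occurs in one of them, then $6\epsilon N/\gamma\ge H$, and hence $4\epsilon N\ge\ell^{1.04}$.

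**The low stage.** Known untied entries satisfy $\Delta_{ij}\le\hat\Delta_{ij}+2\delta$, and those of the leader have negative gaps. Separating the plan, the probabilities $\epsilon^2$, and the leader gives

$$d_t\le\epsilon c(\sigma_t,J_t)+(2\delta+2m\epsilon)\epsilon w_t+\frac3\gamma\sum_ip_t(i)\mathbf 1\{(i,J_t)\text{ unknown}\}+\text{tied loss}.$$

Sum over the revealed rounds. Lemma 1 bounds the first term. The second sums to $\widetilde O(\epsilon H)=\widetilde O(\ell^{0.95})$, and the third to $\widetilde O(h)$. Tied entries have $\Delta_{ij}\le4\delta$, so the tied loss on rounds with $\chi(J_t)=1$ is at most $8\delta H/\epsilon=8\ell^{49/60}$. On the other rounds, use (C.3) with $\Lambda=\lambda$.

Combining all stages gives

$$\mathcal D\le\hat q\ell'\Theta+\ell^{0.96}+\ell^{1/3}\Gamma-\ell^{1.04}\mathbf 1\{\mathrm{E4}\}.$$

Insert this and (C.5) into (C.1), and use $1\le1/q\le2/\gamma$:

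$$R_T\le\mathbb E\big[\mathbf 1_{\mathcal G}(\hat q/q)\ell'\Theta\big]+\ell^{0.97}+\ell^{2/5}\Gamma+R_T^0\Pr(\text{exit})-\ell^{1.04}\Pr(\mathcal G\cap\mathrm{E4}).\tag{C.6}$$

This proves (10).

### C.5 Exits on a fixed instance

Fix $A\in(-1,1)^{m\times n}$ and $q>0$. Then $\Gamma=O(1)$, $R_T^0=O(\ell)$, and $\Pr(\mathcal G)\to1$. The last term of (C.6) pays for exit (E4). It remains to show that the other exits have probability $o(1)$.

Each row receives at least $q\ell^{4/5}/2\ge nh$ revealed warm-up samples with probability $1-o(1)$. Together with Section C.1, this handles (E1).

On $\mathcal G$ and for large $T$, equal entries have estimates within $2\delta$, and unequal entries have estimates more than $\gamma$ apart. All estimates lie in $[-1+\gamma,1-\gamma]$. Thus (E2) does not occur. All currently tied entries have the same true value, and it belongs to each of their intervals. Thus (E3) does not occur.

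For (E5), fix a row $i$. Let $\xi_t$ be its increment (7), and put $\bar\xi_t=\mathbb E_t\xi_t$. The variables $\xi_t-B_t\bar\xi_t/q$ are martingale differences with conditional second moments $\widetilde O(\epsilon w_t)$. Moreover,

$$\mathbb E\sum_{t\text{ main}}\epsilon w_t=q^{-1}\,\mathbb E\sum_{t\text{ main}}B_t\epsilon w_t=\widetilde O(H).$$

By Doob's inequality, all their partial sums are at most $\ell^{0.6}$ in absolute value with probability $1-o(1)$.

On $\mathcal G$, known entries satisfy $|\hat a_{ij}-A_{ij}|\le3\delta$. Comparing (7) with the definition of $z_i$ gives

$$|\bar\xi_t-\epsilon z_i(\sigma_t,J_t)|=\widetilde O\big(\zeta\epsilon w_t+p_t(i)\mathbf 1\{(i,J_t)\text{ unknown}\}\big).$$

Sum over the revealed rounds of the current stage and apply Lemma 1. With probability $1-o(1)$, at all times,

$$Z_i\ge(\hat q/q)\ell'(1-x_i)-\widetilde O(\zeta H+U+\ell^{0.6}).$$

When $x_i\le\gamma$, the right side is at least $(1+\gamma)\ell-\widetilde O(\ell^{59/60})>\ell$. Thus (E5) has probability $o(1)$. Every estimate above is uniform over opponents and reward laws, so (C.6) proves (11). □
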